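# Which Minimum Does Data Echoing Choose? A Log-Determinant Bias and Its Reversal under Data Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Data echoing keeps an accelerator busy by reusing examples that are already in memory. Its theory asks how quickly the loss falls. An overparameterized model has many minimizers, and we ask which of them echoing selects. We derive the differential equation that stochastic data echoing follows along a manifold of minimizers, for any stable learning rate, loading probability $p$, averaging probability $q$ and number of nodes $K$. Under label noise, this equation is the gradient flow of an explicit function of the Hessian spectrum. On one node, echoing turns the trace penalty of SGD into a log-determinant, which can select a sparse solution that SGD misses. On several nodes, the bias can change sign. Echoing alone and infrequent averaging alone both favor flat minima. Together, at small learning rates, they climb toward *sharp* minima exactly when $(2K-1)(1-p)(1-q)>1$.

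## 1 Introduction

When examples arrive more slowly than gradients can be computed, a training system must either wait or reuse its data. Data echoing (Choi et al., 2019) reuses it. The manuscript *Sharper Analysis of Data Echoing and New Communication-Efficient Algorithm for Data Parallelism*, cited below as [DE], studies a stochastic version that replaces each example of the minibatch with probability $p$ per step. It also proposes a distributed version in which $K$ nodes average their models with probability $q$ (written $p^{(c)}$ there), and it mainly tests $q=p$.

These probabilities are set to control cost. We show that they also determine the solution. Near a manifold of minimizers, gradient noise makes SGD drift slowly along the manifold. With label noise and a small learning rate $\eta$, the drift decreases the trace of the Hessian $H$ (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Infrequent averaging strengthens this effect (Gu et al., 2023). Echoing enlarges the fluctuations of the iterates, so one might expect it to strengthen the effect again.

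However, an echoed iterate has already moved toward the noise in its current minibatch. This correlation creates a second force, which favors parameters that fit noise more easily. On one node the flattening force still wins, but the penalty changes shape. Averaging suppresses the fluctuations more than the correlation, and then the second force can win. For example, take $K=4$ and $p=q=1/2$. As $\eta\to0$, the distributed algorithm follows the flattening flow of SGD *backward in time, at the same speed*.

The **contributions** of this paper are the following.

- We prove a quantitative limit theorem for echoing with local updates. It is uniform over stable learning rates and batch sizes, and it allows time-varying $p$ and $q$ (Theorem 4.1).
- We identify the implicit regularizer of single-node echoing as a difference of two log-determinants (Theorem 3.5).
- We find the exact threshold for the reversal. Above it, the regularizer attracts each nonzero Hessian eigenvalue to a common value of order $1/\eta$ (Theorems 4.2 and 4.3).

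**Notations.** We put $r=1-p$ and $s=1-q$. The total batch size is $B$, and
$$\varepsilon=\eta/B,\qquad h=\eta^2/B.$$
The derivative in direction $u$ is $\partial_u$. For a symmetric matrix $V$, the vector $\nabla^3f[V]$ is defined by $\langle u,\nabla^3f[V]\rangle=\operatorname{tr}(V\,\partial_u\nabla^2f)$. Scalar functions act on symmetric matrices through their eigenvalues.

## 2 Related Work

Choi et al. (2019) study echoing empirically, Agarwal et al. (2020) give convex convergence rates, and [DE] considers nonconvex stationarity. We use the algorithms of [DE] but none of its convergence theorems. Mignacco et al. (2020) analyze a similar persistent minibatch in Gaussian mixture classification by dynamical mean-field theory.

**Drift along Minimizers.** Damian et al. (2021) obtain the penalty $-\log\det(I-\eta H/2)$ for label-noise SGD. Li et al. (2022) derive a limiting diffusion for general independent noise, and Gu et al. (2023) extend it to Local SGD. All three use fresh noise at each step. Their label-noise penalties increase with curvature, whereas ours need not. Xu et al. (2026) study a solvable model in which SGD prefers small gradient fluctuations, which need not mean flatness. Our reversal occurs even when gradient variance and Hessian trace are proportional.

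**Correlated Noise and Local Steps.** That correlation adds a drift to multiplicative noise goes back to Wong and Zakai (1965). Nichol et al. (2018) show by Taylor expansion that several steps on one task reward gradient alignment within that task. Our second force has the same origin. The new results concern its exact balance against the flattening force. The proof uses the classical perturbed test function method (Kushner, 1984). The sparsity-promoting effect of log-determinants is known from Fazel et al. (2003) and Wipf and Rao (2004).

## 3 Stochastic Data Echoing and Its Implicit Regularizer

### 3.1 Preliminaries on Manifolds of Minimizers

Let $f(x)=\mathbb E_{\xi\sim\mathcal D}f(x;\xi)$ on $\mathbb R^d$, and let $H=\nabla^2f$.

**Assumption 3.1** (Smoothness). Each $f(\cdot;\xi)$ is $C^\infty$. It and each of its derivatives are bounded on bounded sets, uniformly in $\xi$.

**Assumption 3.2** (Manifold of Minimizers). $\Gamma$ is a smooth embedded submanifold without boundary. At every $z\in\Gamma$, we have $\nabla f(z)=0$ and $H(z)\succeq0$, and $\ker H(z)$ is the tangent space.

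Let $P(z)$ be the tangent projection and $\nabla_\Gamma$ the gradient along $\Gamma$. Put $\Sigma(z)=\mathbb E[\nabla f(z;\xi)\nabla f(z;\xi)^\top]$.

**Assumption 3.3** (Normal Noise). Almost surely, $P(z)\nabla f(z;\xi)=0$ for all $z\in\Gamma$.

This holds whenever all points of $\Gamma$ make the same predictions on the data. We call the noise *aligned* if $\Sigma=\sigma^2H$ on $\Gamma$ for a constant $\sigma>0$. Alignment implies Assumption 3.3.

The standard example is label noise:
$$f(x;(i,\zeta))=\tfrac12\big(g_i(x)-\gamma_i-\zeta\big)^2.\tag{1}$$
Here $i$ is uniform on $\{1,\dots,N\}$, and $\zeta$ is independent, bounded and centered, with variance $\sigma^2$. The value $\zeta$ is drawn when the example is loaded and stays with it. For smooth $g$, the assumptions and alignment hold on the set where $g(x)=\gamma$ and $Dg(x)$ has full row rank.

### 3.2 The Stochastic Data Echoing

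**Algorithm 1** ([DE]). Fill $B$ slots with independent examples. At step $t$, set $x_{t+1}=x_t-\eta\nabla f(x_t;\mathcal B_t)$, using the mean gradient over the slots. Then redraw each slot from $\mathcal D$, independently with probability $p_t$.

For a uniform dataset of size $n$, [DE] excludes the current example from a redraw. For $p\le1-1/n$, this amounts to multiplying $p$ by $n/(n-1)$.

The next definition also applies to the $K$-node algorithm of Section 4.

**Definition 3.4.** Let $b$ be a tangent vector field that may depend on $\eta,p,q,K$. An algorithm *follows* $b$ if the following holds. Fix $K$, a horizon $S$, Lipschitz schedules $p,q:[0,S]\to(0,1]$, a compact set $\Gamma_0\subset\Gamma$, and $\eta_0$ with $\eta_0\|H\|<2$ on $\Gamma_0$. There is a constant $C$ such that, for every $\eta\in(0,\eta_0]$, every multiple $B$ of $K$, and every solution $X:[0,S]\to\Gamma_0$ of $\dot X=b(X)$, the run started at $X(0)$ with $p_t=p(th)$ and $q_t=q(th)$ satisfies
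$$\mathbb P\Big(\max_{t\le S/h}\ \max_{k\le K}\|x_t^k-X(th)\|>2\varepsilon^{1/4}\Big)\le C\varepsilon^{1/4}.$$

Since $\varepsilon=\eta/B$, this covers both small learning rates at any batch size and large batches at any stable learning rate.

### 3.3 Theoretical Analysis of Algorithm 1

**Theorem 3.5.** *Under Assumptions 3.1–3.2 and aligned noise, Algorithm 1 follows $-\nabla_\Gamma\mathcal R$, where*
$$\mathcal R=\frac{\sigma^2p}{2\eta(2-p)}\left[\log\det\Big(I+\frac{1-p}{p}\,\eta H\Big)-\log\det\Big(I-\frac{\eta H}{2}\Big)\right].\tag{2}$$

At $p=1$, this is the regularizer of Damian et al. (2021), which is convex in $H$. Echoing adds a concave term. An eigenvalue $\lambda$ is charged approximately linearly when $\eta\lambda\ll p$, but only logarithmically when $p\ll\eta\lambda\ll1$. Heavy echoing therefore accepts some larger eigenvalues in exchange for driving others toward zero.

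*Remark 3.6.* A diminishing loading schedule, such as the cosine schedule of [DE], deforms a trace-like penalty into a rank-like one. We do not claim that this explains the experiments there.

## 4 Reversal of the Bias under Data Parallelism

**Algorithm 2** ([DE]). Each of $K$ nodes holds $B/K$ slots and takes the step of Algorithm 1 on its own model $x_t^k$. After the gradient step, an independent coin with probability $q_t$ replaces all models by their mean.

### 4.1 Theoretical Analysis of Algorithm 2

At $z\in\Gamma$, put $A=I-\eta H$. For $\varsigma\in\{1,s\}$, define
$$R_\varsigma=r\varsigma(I-r\varsigma A)^{-1},\qquad V_\varsigma=\eta\sum_{j\ge0}\varsigma^{j+1}A^j\big(\Sigma+AR_\varsigma\Sigma+\Sigma R_\varsigma A\big)A^j,$$
$$b_\varsigma=P\Big(\mathbb E\big[\nabla^2f(z;\xi)R_\varsigma\nabla f(z;\xi)\big]-\tfrac12\nabla^3f[V_\varsigma]\Big).\tag{3}$$
The series converges when $\eta\|H\|<2$, because $\Sigma$ is supported on the normal space. The two terms of (3) are the correlation force and the flattening force.

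**Theorem 4.1.** *Under Assumptions 3.1–3.3, Algorithm 2 follows $b=b_1+(K-1)b_s$.*

**Theorem 4.2.** *If the noise is aligned, then $b=-\nabla_\Gamma\mathcal R$, where $\mathcal R=\frac{\sigma^2}{4\eta}\operatorname{tr}\Psi(\eta H)$, $\Psi(\theta)=\int_0^\theta\psi$, and*
$$\psi(\theta)=\frac{2p}{(2-\theta)(p+r\theta)}+(K-1)\,\frac{2s\,[\,p\theta-qr(1-\theta)\,]}{\big(1-s(1-\theta)^2\big)\big(1-rs(1-\theta)\big)}.\tag{4}$$

Thus an increase in an eigenvalue $\lambda$ is penalized if $\psi(\eta\lambda)>0$ and rewarded if $\psi(\eta\lambda)<0$.

**Theorem 4.3** (Reversal). *Let $p,q\in(0,1]$ and $\bar\theta=qr/(p+qr)$.*

1. *If $K=1$, $p=1$ or $q=1$, then $\psi>0$ on $[0,2)$. In all cases, $\psi>0$ on $[\bar\theta,2)$.*
2. *With aligned noise, uniformly on compact subsets of $\Gamma$,*
$$b=-\frac{\sigma^2}{4}\cdot\frac{1-(2K-1)rs}{1-rs}\,\nabla_\Gamma\operatorname{tr}H+O(\eta).$$
3. *If $(2K-1)rs>1$, then $\psi$ has exactly one zero $\theta_*$ in $[0,2)$. It is negative before $\theta_*$ and positive after it. Moreover, $0<\theta_*<\bar\theta$, and $\theta_*\to\bar\theta$ as $K\to\infty$.*

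The distributed experiments of [DE] use four nodes and mostly $q=p$. For these choices, the threshold is $p<1-1/\sqrt7\approx0.62$.

Part 1 gives two ways to keep a flattening bias. One can average at every step. One can also average *rarely*, with $q\le p\eta\lambda_{\min}$, where $\lambda_{\min}$ is the least nonzero eigenvalue of $H$. Sharpening can only occur between these choices.

*Remark 4.4.* The second force does not need alignment. Let $V_0$ solve $HV_0+V_0H=\Sigma$ on the normal space. As $\eta\to0$, we have $R_\varsigma\to\frac{r\varsigma}{1-r\varsigma}I$, $V_1\to\frac{1+r}{1-r}V_0$ and $V_s\to0$. Hence
$$b\ \longrightarrow\ -\frac{1+r}{2(1-r)}P\nabla^3f[V_0]+\frac12\Big(\frac r{1-r}+\frac{(K-1)rs}{1-rs}\Big)\nabla_\Gamma\operatorname{tr}\Sigma.$$
When $p,q<1$, each additional node adds ascent on the gradient variance.

## 5 Worked Examples

We use loss (1) and constant $p,q$. Every trajectory below stays in a compact stable part of $\Gamma$ on finite time intervals. Its limit is therefore also the limit in probability of the iterates, on taking $B\to\infty$ and then $S\to\infty$.

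### 5.1 Results under the Single Node Setting

Let $g(x)=\Phi\beta$, where $\beta=x\odot x$ and $\Phi\in\mathbb R^{N\times d}$. At an interpolator, $H$ has the same nonzero eigenvalues as
$$G(\beta)=\tfrac4N\Phi\operatorname{diag}(\beta)\Phi^\top.$$
Its trace is a weighted $\ell_1$ norm of $\beta$. Call $\beta\ge0$ *admissible* if $\Phi\beta=\gamma$ and $\eta\|G(\beta)\|<2$. Formula (2) defines $\mathcal R$ at every admissible point.

**Proposition 5.1.** *Let $k<d$, and suppose that any $k+1$ columns of $\Phi$ are linearly independent. Let $\beta^*$ be admissible and be the only nonnegative interpolator with at most $k$ nonzero entries. As $p\to0$, the set of admissible $\beta$ with $\mathcal R(\beta)\le\mathcal R(\beta^*)$ shrinks to $\{\beta^*\}$.*

For a fixed $k$-sparse target and Gaussian $\Phi$, the independence and uniqueness conditions hold almost surely with only $N=k+1$ observations. The proposition concerns the regularizer, whose flow may have other local minima. The next one separates the dynamics.

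**Proposition 5.2.** *Let $\gamma\in(0,\infty)^N$ have entries that are not all equal. Choose $\|\gamma\|_1/\|\gamma\|_2^2<c<N/\|\gamma\|_1$, and let $\Phi=[I_N,\ c\gamma]$. There are $\eta_0,\kappa_0>0$ such that, for $\eta\le\eta_0$ and from every positive interpolator:*

- *the flow for $p=1$ converges to the $N$-sparse solution $\beta=(\gamma,0)$;*
- *the flow for $\eta(1-p)/p\ge\kappa_0$ converges to the $1$-sparse solution $\beta=(0,1/c)$.*

### 5.2 Results under the Data Parallelism Setting

Let $g_i(u,v)=u_iv_i$ and $\gamma_i\ne0$. The nonzero Hessian eigenvalues are $\lambda_i=(u_i^2+v_i^2)/N$. Their minimum values on $\Gamma$ are $\mu_i=2|\gamma_i|/N$.

**Proposition 5.3.** *Suppose that initially $\mu_i<\lambda_i<2/\eta$ for every $i$. If $K=1$, $p=1$ or $q=1$, then $\lambda_i\to\mu_i$. If $(2K-1)rs>1$, then $\lambda_i\to\max\{\mu_i,\theta_*/\eta\}$.*

Either saving alone leads to the flattest interpolator. Above the threshold, the two together lead to a sharpness that grows without bound as the learning rate decreases.

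## 6 Conclusion

The loading and averaging probabilities are regularization parameters. Under aligned noise, the first changes the shape of the curvature penalty, and the two together can reverse its sign. Our theorems concern runs started on $\Gamma$ and lasting $O(B/\eta^2)$ steps. Their constants depend on the loss, the dimension, $K$ and the schedules. Tangential noise is not covered.

## References

- [DE] Anonymous. Sharper analysis of data echoing and new communication-efficient algorithm for data parallelism. Manuscript.
- Agarwal, Anil, Koren, Talwar, Zhang (2020). Stochastic optimization with laggard data pipelines. NeurIPS.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Choi, Passos, Shallue, Dahl (2019). Faster neural network training with data echoing. arXiv:1907.05550.
- Damian, Ma, Lee (2021). Label noise SGD provably prefers flat global minimizers. NeurIPS.
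- Fazel, Hindi, Boyd (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. ACC.
- Gu, Lyu, Huang, Arora (2023). Why (and when) does Local SGD generalize better than SGD? ICLR.
- Kushner (1984). *Approximation and Weak Convergence Methods for Random Processes.* MIT Press.
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. ICLR.
- Mignacco, Krzakala, Urbani, Zdeborová (2020). Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. NeurIPS.
- Nichol, Achiam, Schulman (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
- Wipf, Rao (2004). Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Processing.*
- Wong, Zakai (1965). On the convergence of ordinary integrals to stochastic integrals. *Ann. Math. Statist.*
- Xu, Beneventano, Chuang, Ziyin (2026). Does SGD seek flatness or sharpness? An exactly solvable model. arXiv:2602.05065.

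## A Proofs of the Main Theorems

We treat $K$ nodes first and then specialize to one node.

### A.1 Proofs under the Data-Parallelism Setting

Fix the data of Definition 3.4. Constants never depend on $\eta$ or $B$. We may assume that $\varepsilon$ is small, since otherwise the claim holds after enlarging $C$. We repeatedly use
$$h=\eta\varepsilon\le\eta_0\varepsilon,\qquad \varepsilon\le\sqrt h.$$

**Geometry.** Choose compact sets $\Gamma_0\subset\Gamma_1\subset\Gamma_2\subset\Gamma$, each in the relative interior of the next, with $\eta_0\|H\|<2$ on $\Gamma_2$. On a fixed neighborhood of $\Gamma_1$ in $\mathbb R^d$, the nearest-point projection $\pi$ onto $\Gamma$ is smooth and takes values in $\Gamma_2$. It satisfies $D\pi(z)=P(z)$, and $\pi(z+v)=z$ for small normal $v$. Let $\Omega$ be a ball containing this neighborhood.

Put $\tilde H=H+P/\eta_0$. The operator
$$\mathcal L:M\mapsto\tilde HM+M\tilde H-\eta\tilde HM\tilde H$$
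has eigenvalues $\lambda(1-\eta\lambda'/2)+\lambda'(1-\eta\lambda/2)>0$, where $\lambda,\lambda'$ are eigenvalues of $\tilde H$. Its inverse is therefore smooth on $\Gamma_2\times[0,\eta_0]$. For $W$ supported on the normal space,
$$\eta\sum_{j\ge0}A^jWA^j=\mathcal L^{-1}W.\tag{5}$$
Also, $\|A\|\le1$, and $r,s$ are bounded away from $1$. Hence $b$ is bounded and Lipschitz in position and time, uniformly in $\eta$.

**Variables.** Let $\bar x_t$ be the mean model, and define
$$z_t=\pi(\bar x_t),\qquad y_t=\bar x_t-z_t,\qquad \delta_t^k=x_t^k-\bar x_t,\qquad \|\delta_t\|=\max_k\|\delta_t^k\|.$$
Define the noise fields $n_t^k=\eta\big(\nabla f(\cdot;\mathcal B_t^k)-\nabla f\big)$, their mean $\bar n_t$, and $\nu_t=\max_k\|n_t^k\|_{C^3(\Omega)}$.

At a fixed point, each derivative of $n_t^k/\eta$ is an average of $B/K$ independent bounded centered vectors. Integrating their moment bounds and using the Sobolev embedding $W^{4,m}(\Omega)\subset C^3(\Omega)$ for $m>d$ gives
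$$\mathbb E\nu_t^m\le C_mh^{m/2}.\tag{6}$$
Smaller $m$ follow by Jensen's inequality.

Let $\mathbb E_t$ condition on the history $\mathcal F_t$ through the models and batches at time $t$. Then $\mathbb E_tn_{t+1}^k=r_tn_t^k$. Averaging preserves the mean, so $\bar x_{t+1}$, $z_{t+1}$ and $y_{t+1}$ are $\mathcal F_t$-measurable. Let $\chi_{t+1}$ indicate that step $t$ does *not* average.

Put $T=\lfloor S/h\rfloor$. Let $\tau$ be the first time at which $t=T$, or $z_t\notin\Gamma_1$, or
$$\|y_t\|+\|\delta_t\|+\nu_t>\varepsilon^{1/4}.\tag{7}$$
Before $\tau$, a step moves the mean by at most $C\varepsilon^{1/4}$. Thus, for all $t\le\tau$, the point $z_t\in\Gamma_2$ is defined and $\|y_t\|\le C\varepsilon^{1/4}$.

**Lemma A.1** (Size of the Fluctuations). *Let $\rho_t=1+\|y_t\|/\sqrt\varepsilon+(\|\delta_t\|+\nu_t)/\sqrt h$. For each even $m$ and all sufficiently small $\varepsilon$, we have $\mathbb E[\rho_t^m1_{t\le\tau}]\le C_m$.*

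*Proof.* On $\{t<\tau\}$, expanding $\nabla f(x_t^k)$ around $\bar x_t$ and using $\|A\|\le1$ gives
$$\|\delta_{t+1}\|\le\chi_{t+1}\big[(1+C\varepsilon^{1/4})\|\delta_t\|+C\nu_t\big].$$
The coin is independent of $\mathcal F_t$, and its $L^m$ norm is bounded away from $1$. For small $\varepsilon$, the recursion contracts in $L^m$. Since $\delta_0=0$, (6) yields $\mathbb E[\|\delta_t\|^m1_{t\le\tau}]\le C_mh^{m/2}$.

To bound $y_t$, define
$$\hat x_t=\bar x_t-\frac{\bar n_t(\bar x_t)}{p_t},\qquad J_{t+1}=\frac{r_t\bar n_t(\bar x_t)-\bar n_{t+1}(\bar x_t)}{p_t}.$$
Then $\mathbb E_tJ_{t+1}=0$. Using $\sum_k\delta_t^k=0$, $\|\bar x_{t+1}-\bar x_t\|\le C\eta$ and $|p_{t+1}-p_t|\le Ch$, we obtain on $\{t<\tau\}$
$$\hat x_{t+1}=\hat x_t-\eta\nabla f(\hat x_t)+J_{t+1}+E_{t+1},$$
$$\|E_{t+1}\|\le C\big(\|\delta_t\|^2+\nu_t\|\delta_t\|+\eta\nu_t+\eta\nu_{t+1}\big).$$
On this event, $J_{t+1}$ and $E_{t+1}$ have $L^m$ norms at most $C\sqrt h$ and $C\eta\sqrt\varepsilon$, respectively.

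Put $D_t=\operatorname{dist}(\hat x_t,\Gamma)$ and $v=\hat x_t-\eta\nabla f(\hat x_t)-\pi(\hat x_t)$. On normal spaces, $\|A\|\le1-2c\eta$ for a constant $c>0$. Therefore
$$\|v\|\le(1-2c\eta)D_t+C\eta D_t^2\le(1-c\eta)D_t.$$
Also, $D_{t+1}\le\|v+w\|$ with $w=J_{t+1}+E_{t+1}$. We apply
$$\|v+w\|^m\le\|v\|^m+m\|v\|^{m-2}\langle v,w\rangle+C_m\big(\|v\|^{m-2}\|w\|^2+\|w\|^m\big).$$
The term linear in $J_{t+1}$ has mean zero. For $a_t^m=\mathbb E[D_t^m1_{t\le\tau}]$, Hölder's and Young's inequalities give
$$\begin{aligned}a_{t+1}^m&\le(1-c\eta)a_t^m+C\big(\eta\sqrt\varepsilon\,a_t^{m-1}+ha_t^{m-2}+h^{m/2}\big)\\&\le(1-c\eta/2)a_t^m+C\eta\varepsilon^{m/2}.\end{aligned}$$
Since $a_0\le C\sqrt h$, we get $a_t\le C\sqrt\varepsilon$. Finally, $\|y_t\|\le D_t+C\nu_t$. ∎

Until the end of the proof of Theorem 4.1, $O(\alpha)$ denotes a quantity bounded on $\{t<\tau\}$ by $C\alpha$ times a fixed power of $\rho_t$. We drop the index $t$ and evaluate derivatives at $z=z_t$.

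We call each of the following tuples $(u,n,\varsigma,\omega)$ a *mode*:

- the mean mode $(y,\ \bar n,\ 1,\ 1)$;
- the local modes $(\delta^k,\ n^k-\bar n,\ s,\ K-1)$, for $k\le K$.

For a mode, put
$$F(u,n)=-P\big(Dn(z)u+\tfrac\eta2\nabla^3f[uu^\top]\big).$$

A *coefficient* is a multilinear map $Q$, depending on $z\in\Gamma_2$ and on time in $[0,S]$, whose arguments are vectors or noise fields. The fields enter through their derivatives of order at most two at $z$, and are measured in $C^3(\Omega)$. We require $Q$ to be bounded and Lipschitz in position and time, uniformly in $\eta$.

**Lemma A.2** (One-Step Expansion). *For some coefficient $Q$,*
$$z_{t+1}-z=F(y,\bar n)+\frac1K\sum_kF(\delta^k,n^k-\bar n)+Q[\bar n,y,y]+O(h\sqrt\varepsilon).\tag{8}$$
*In particular, $z_{t+1}-z=O(\sqrt{h\varepsilon})$. Every mode satisfies*
$$u_{t+1}=\chi\,\big(Au-n(z)+e\big),\qquad e=O(\sqrt{h\varepsilon}).\tag{9}$$
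*For local modes, $\chi=\chi_{t+1}$. For the mean mode, $\chi=1$ and $e=-(I-P)D\bar n\,y+O(h)$.*

*Proof.* Put $y'=Ay-\bar n(z)$. This vector is normal by Assumption 3.3, so $\pi(z+y')=z$. Expand the local gradients around $z$ and use $\sum_k\delta^k=0$. This gives $\bar x_{t+1}=z+y'+w$, where
$$\begin{aligned}w={}&-D\bar n\,y-\tfrac12D^2\bar n[y,y]-\tfrac\eta2\nabla^3f[yy^\top]\\&-\frac1K\sum_k\Big(D(n^k-\bar n)\delta^k+\tfrac\eta2\nabla^3f[\delta^k\delta^{k\top}]\Big)+O(h\sqrt\varepsilon).\end{aligned}$$
The omitted terms have orders $\eta\varepsilon^{3/2}$, $h\sqrt\varepsilon$ and $\sqrt h\,\varepsilon^{3/2}$, all of which are $O(h\sqrt\varepsilon)$.

In particular, $w=-D\bar n\,y+O(h)=O(\sqrt{h\varepsilon})$. Both $y'-y$ and $\|y\|^2$ are $O(\sqrt h)$, so
$$D\pi(z+y')=P+D^2\pi[y,\cdot]+O(\sqrt h).$$
It follows that
$$z_{t+1}=z+Pw-D^2\pi[y,D\bar n\,y]+O(h\sqrt\varepsilon),$$
which is (8). Subtracting this from $\bar x_{t+1}$ gives (9) for the mean mode.

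For a local mode, subtract the mean update from the update of node $k$. The error in (9) is at most $C(\eta\|\delta\|+\nu)(\|y\|+\|\delta\|)=O(\sqrt{h\varepsilon})$. ∎

For sequences $a_t$ and $a_t'$, write $a_t\simeq a_t'$ if
$$\mathbb E\max_{j\le\tau}\Big\|\sum_{t<j}(a_t-a_t')\Big\|\le C\sqrt\varepsilon.$$
Lemma A.1 and $T\le S/h$ give $O(h\sqrt\varepsilon)\simeq0$. Moreover, for adapted $U_t$,
$$\sup_t\mathbb E[\|U_t\|^21_{t\le\tau}]\le Ch\varepsilon\quad\Longrightarrow\quad\mathbb E_tU_{t+1}\simeq U_t.\tag{10}$$
Indeed, the partial sums of $\mathbb E_tU_{t+1}-U_t$ equal $U_j-U_0$ minus a martingale. Bound $\max_j\|U_j\|^2$ by the sum of the squares, and apply Doob's inequality to the stopped martingale. Both second moments are at most $C(T+1)h\varepsilon\le C\varepsilon$.

**Lemma A.3** (Averaging). *Let $\ell_\xi=\nabla f(\cdot;\xi)-\nabla f$. For every mode, every coefficient $Q$ of the indicated type, and every symmetric matrix coefficient $W$:*

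1. $Q[\bar n,y,y]\simeq0$;
2. $Q[n,n]\simeq\omega h\,\mathbb E_\xi Q[\ell_\xi,\ell_\xi]$;
3. $Q[n,u]\simeq-\omega h\,\mathbb E_\xi Q[\ell_\xi,R_\varsigma\ell_\xi(z)]$;
4. $\eta\,u^\top Wu\simeq\omega h\operatorname{tr}(WV_\varsigma)$.

*Proof.* By Lemma A.2, a coefficient changes by $O(\sqrt{h\varepsilon})$ in one step. Its next value is $\mathcal F_t$-measurable.

(1) Take $U=p^{-1}Q[\bar n,y,y]$. Since $y_{t+1}-y=O(\sqrt h)$, we have $\mathbb E_tU_{t+1}=rU+O(h\sqrt\varepsilon)$. Apply (10).

(2) Write $n=\sum_ic_i\ell_{\xi_i}$ over all $B$ slots. For the mean mode, $c_i=\eta/B$. For local mode $k$, $c_i=\eta(K-1)/B$ on node $k$, and $c_i=-\eta/B$ elsewhere. In both cases $\sum_ic_i^2=\omega h$.

The difference between the two sides is $U'+U''$, where
$$U'=\sum_ic_i^2\big(Q[\ell_{\xi_i},\ell_{\xi_i}]-\mathbb E_\xi Q[\ell_\xi,\ell_\xi]\big),\qquad U''=\sum_{i\ne j}c_ic_jQ[\ell_{\xi_i},\ell_{\xi_j}].$$
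Both are $O(h)$. The slots are refreshed independently, so
$$\mathbb E_tU'_{t+1}=rU'+O(h\sqrt\varepsilon),\qquad \mathbb E_tU''_{t+1}=r^2U''+O(h\sqrt\varepsilon).$$
Apply (10) to $U'/(1-r)+U''/(1-r^2)$.

(3) Take $U=Q[n,(I-r\varsigma A)^{-1}u]$. The averaging coin and the refreshes are independent, so (9) gives
$$\mathbb E_tU_{t+1}-U=-Q[n,u]-Q[n,R_\varsigma n(z)]+O(h\sqrt\varepsilon).$$
Apply (10) and part 2.

(4) For the mean mode, replace $W$ by $(I-P)W(I-P)$, which changes neither side. Put $M=\eta\sum_{j\ge0}\varsigma^jA^jWA^j$, so that $M-\varsigma AMA=\eta W$. This is a coefficient, by (5) for the mean mode and by geometric convergence for local modes.

For $U=u^\top Mu$, equation (9) gives
$$\begin{aligned}\mathbb E_tU_{t+1}-U={}&-\eta u^\top Wu+\varsigma\,n(z)^\top Mn(z)-2\varsigma\,n(z)^\top MAu\\&+2\varsigma(Au)^\top Me+O(h\sqrt\varepsilon).\end{aligned}$$
Here the change in $M$ contributes $O(\varepsilon\sqrt{h\varepsilon})=O(h\sqrt\varepsilon)$.

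For a local mode, the term containing $e$ is $O(h\sqrt\varepsilon)$, and the left side is $\simeq0$ by (10). For the mean mode, the term containing $e$ has the form in part 1, up to $O(h\sqrt\varepsilon)$. The left side then telescopes, because $U_{t+1}$ is $\mathcal F_t$-measurable. It is $\simeq0$ because $|U_t|\le C\|y_t\|^2\le C\sqrt\varepsilon$ for $t\le\tau$.

In both cases, parts 2 and 3 now give
$$\eta u^\top Wu\simeq\varsigma\omega h\operatorname{tr}\big(M(\Sigma+AR_\varsigma\Sigma+\Sigma R_\varsigma A)\big)=\omega h\operatorname{tr}(WV_\varsigma).\qquad∎$$

*Proof of Theorem 4.1.* Since $\nabla f(z)=0$, we have
$$\mathbb E[D\ell_\xi(z)R_\varsigma\ell_\xi(z)]=\mathbb E[\nabla^2f(z;\xi)R_\varsigma\nabla f(z;\xi)].$$
Parts 3 and 4 of Lemma A.3, applied coordinatewise, show that $F(u,n)\simeq\omega h\,b_\varsigma$. By (8) and part 1,
$$z_{t+1}-z_t\simeq h\,b(z_t).$$
The differential equation gives $X((t+1)h)-X(th)=h\,b(X(th))$ up to an error $Ch^2$. The discrete Grönwall inequality therefore yields
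$$\mathbb E\max_{t\le\tau}\|z_t-X(th)\|\le C\sqrt\varepsilon.$$
Outside an event of probability $C\varepsilon^{1/4}$, this maximum is at most $\varepsilon^{1/4}$, and in particular $z_\tau\in\Gamma_1$.

By Lemma A.1 with $m=12$, the probability that (7) holds at some $t\le\tau$ is at most $C(T+1)\varepsilon^3\le C\varepsilon$. Outside both events, $\tau=T$, and $\|x_t^k-X(th)\|\le2\varepsilon^{1/4}$ for all $t\le T$ and all $k$. ∎

*Proof of Theorem 4.2.* Let $v$ be a tangent vector. Differentiating $\Sigma=\sigma^2H$ along $v$ shows that, for any symmetric $R$,
$$2\big\langle v,\mathbb E[\nabla^2f(z;\xi)R\nabla f(z;\xi)]\big\rangle=\sigma^2\operatorname{tr}(R\,\partial_vH).$$
Hence
$$\langle v,b_\varsigma\rangle=-\tfrac12\operatorname{tr}\big((V_\varsigma-\sigma^2R_\varsigma)\,\partial_vH\big).$$
Consider an eigenspace of $\eta H$ with eigenvalue $\theta>0$, and put $a=1-\theta$. On it, $2(V_\varsigma/\sigma^2-R_\varsigma)$ acts as
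$$\psi_\varsigma(\theta)=\frac{2\varsigma\theta(1+r\varsigma a)}{(1-\varsigma a^2)(1-r\varsigma a)}-\frac{2r\varsigma}{1-r\varsigma a}=\frac{2\varsigma\,[\,p\theta-(1-\varsigma)ra\,]}{(1-\varsigma a^2)(1-r\varsigma a)}.$$
Differentiating $HP=0$ gives $P(\partial_vH)P=0$, so the zero eigenspace contributes nothing to the trace. Finally, $\psi_1+(K-1)\psi_s$ equals (4). Thus
$$\langle v,b\rangle=-\frac{\sigma^2}4\operatorname{tr}\big(\psi(\eta H)\,\partial_vH\big)=-\partial_v\mathcal R.\qquad∎$$

*Proof of Theorem 4.3.* On $[0,2)$, the first term of (4) and all denominators are positive. The second term vanishes if $K=1$ or $q=1$. It is nonnegative for $\theta\ge\bar\theta$, and $\bar\theta=0$ when $p=1$. This proves part 1.

Part 2 follows from the smoothness of $\psi$ near zero and from
$$\psi(0)=1-\frac{2(K-1)rs}{1-rs}.$$

For part 3, clear the denominators in (4). For $a\in(-1,1]$, the sign of $\psi(1-a)$ is the sign of
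$$\mathcal N(a)=p(1-sa^2)(1-rsa)+(K-1)s(1+a)(1-ra)\big(p-(p+qr)a\big).$$
This is a cubic with positive leading coefficient. We have $\mathcal N(-1)=pq(1+rs)>0$, and $\mathcal N(1)<0$ because $\psi(0)<0$. So it has a root in each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, and these are all of its roots. This proves uniqueness and the stated signs.

Part 1 gives $\theta_*<\bar\theta$. For each fixed $\theta<\bar\theta$, formula (4) is negative once $K$ is large. Hence $\theta_*\to\bar\theta$. ∎

### A.2 Proof under the Single Node Setting

*Proof of Theorem 3.5.* Apply Theorems 4.1 and 4.2 with $K=1$. Since $p+2r=2-p$,
$$\psi(\theta)=\frac{2p}{2-p}\Big(\frac r{p+r\theta}+\frac1{2-\theta}\Big).$$
Integrating from zero gives (2). ∎

## B Proofs for the Examples

Put $\kappa=\eta(1-p)/p$. In Section 5.1, $\mathcal R$ is a positive multiple of
$$\mathcal E=\log\det(I+\kappa G)-\log\det(I-\eta G/2).$$

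*Proof of Proposition 5.1.* The rank of $G(\beta^*)$ is at most $k$, so $\mathcal E(\beta^*)\le k\log\kappa+C$ for $\kappa\ge1$. The Cauchy–Binet formula gives
$$\det(I+\kappa G(\beta))=\sum_{J\subset\{1,\dots,d\}}(4\kappa/N)^{|J|}\det(\Phi_J^\top\Phi_J)\prod_{j\in J}\beta_j\ \ge\ c\,(\kappa\beta_{(k+1)})^{k+1},$$
where $\beta_{(k+1)}$ is the $(k+1)$-st largest entry and $c>0$ depends only on $\Phi$. Since $-\log\det(I-\eta G/2)\ge0$, the inequality $\mathcal E(\beta)\le\mathcal E(\beta^*)$ forces $\beta_{(k+1)}\le C\kappa^{-1/(k+1)}$.

The admissible set is bounded because no column of $\Phi$ vanishes. Every limit point as $\kappa\to\infty$ is therefore a nonnegative $k$-sparse interpolator, and so equals $\beta^*$. ∎

*Proof of Proposition 5.2.* The interval for $c$ is nonempty by the Cauchy–Schwarz inequality. The positive interpolators are $\beta=((1-w)\gamma,\ w/c)$ with $0<w<1$. Along this curve,
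$$G(w)=\tfrac4N\big[(1-w)\operatorname{diag}(\gamma)+wc\,\gamma\gamma^\top\big]\succ0.$$
The flow is $\dot w=-\mathcal R'(w)/\|dx/dw\|^2$, where
$$\|dx/dw\|^2=\frac{\|\gamma\|_1}{4(1-w)}+\frac1{4cw}.$$
The reciprocal of this expression is comparable to $w(1-w)$. For small $\eta$, the derivative $\mathcal R'$ is bounded on $[0,1]$, so the solution stays in $(0,1)$ for all time.

For $p=1$, uniformly in $w$,
$$\mathcal R'(w)=\frac{\sigma^2}N\big(c\|\gamma\|_2^2-\|\gamma\|_1\big)+O(\eta).$$
This is positive for small $\eta$, so $w\to0$.

For the second claim, $\log\det(I+\kappa G(w))$ is concave in $w$. Its derivative at $0$ tends to $c\|\gamma\|_1-N<0$ as $\kappa\to\infty$. The other term of $\mathcal E$ has derivative $O(\eta)$, uniformly in $w$. Hence $\mathcal R'<0$ on $[0,1]$ for large $\kappa$ and small $\eta$, and $w\to1$. ∎

*Proof of Proposition 5.3.* The manifold is a product of hyperbolas, with unit tangents $(u_i,-v_i)/\sqrt{u_i^2+v_i^2}$. Thus
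$$\|\nabla_\Gamma\lambda_i\|^2=\frac{4(\lambda_i^2-\mu_i^2)}{N\lambda_i},$$
and the gradients for different $i$ are orthogonal. Theorem 4.2 gives
$$\dot\lambda_i=-\frac{\sigma^2}N\,\psi(\eta\lambda_i)\,\frac{\lambda_i^2-\mu_i^2}{\lambda_i}.$$
By the signs in Theorem 4.3, each $\lambda_i$ moves monotonically to the stated limit. ∎
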